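\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{The odds ratio condition for many interacting confounders: sharp exponents under independence and monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One dichotomous confounder can produce Simpson's paradox only if its crude odds ratios with exposure and outcome are large enough. This article asks what remains of that fact when there are many confounders and they interact. Suppose that the confounders are dichotomous and independent, and that the risks of exposure and outcome are monotone in each of them. Suppose also that one of these risks follows a model with an arbitrary increasing link and monotone terms that each involve at most $D\ge2$ confounders. Let $y_i$ be Yule's coefficient for the weaker of the two crude odds ratios of the $i$th confounder. We prove that the covariance due to confounding is at most $C_D(\sum_i y_i^{D/(D-1)})^{1/9}$, for any number of confounders and any prevalences. The exponent $D/(D-1)$ is sharp; we do not claim this for the exponent $1/9$. In these models the score in the odds ratio condition of Knaeble and Chan can therefore be summed under two-factor interactions, but not under three-factor interactions. The product of correlations and the logarithm of the risk ratio bounding factor already fail under two-factor interactions. For totally positive confounders with increasing effects, and links whose slopes have a bounded ratio, we give an explicit linear bound under two-factor interactions and apply it to an example on Zika virus infection.
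\end{abstract}

\section{Introduction}
\label{int}
An exposure $X$ and an outcome $Y$ exhibit Simpson's paradox when they are positively associated in a population and negatively associated in each of its strata. In this article $X$ and $Y$ are dichotomous, and the strata are the $2^k$ patterns of unmeasured dichotomous confounders $W=(W_1,\dots,W_k)$.

Since \citet{Cornfield59}, investigators have defended the sign of an association by showing that a confounder would have to be implausibly strong to reverse it. For $k=1$, \citet{KC18} did this with the two crude odds ratios of the confounder. They proved that the paradox requires their Odds Ratio Condition,
\begin{equation}\label{orc}
\frac{\sqrt{OR_{WX}}-1}{\sqrt{OR_{WX}}+1}\cdot\frac{\sqrt{OR_{WY}}-1}{\sqrt{OR_{WY}}+1}>r(X,Y).
\end{equation}
They stressed that these quantities are bivariate and that they point from the confounder to the variables it affects. Their simulations found (\ref{orc}) about as dependable as conditions built from correlations, risk differences or risk ratios. They suggested that it might offer a better basis for general sensitivity analysis.

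A general analysis must allow many confounders. The bounds of \citet{Lee11}, \citet{Ding14,Ding16} and \citet{Leppala23} can be applied to a vector of confounders, but their parameters then describe its joint levels. The bounds of \citet{Chern22} use the variance that the confounders explain together. What is usually known is much less, namely how each risk factor on its own relates to $X$ and to $Y$. Accordingly, external adjustment \citep{Schnee06} and the high-dimensional propensity score \citep{Schnee09} assess confounders one at a time, following \citet{Bross66}. The joint impact of many weak confounders has been studied by simulation \citep{Groenwold16}. Interaction is the obvious threat to such one-at-a-time reasoning, because confounders that act together can be nearly invisible separately.

This article measures that threat. We take independent confounders with monotone effects, and we assume that the model for $X$ or the model for $Y$ has interactions among at most $D\ge 2$ of them, in a sense made precise below. The link, the coefficients, the prevalences and the number of confounders are unrestricted. We show that joint confounding is controlled by the sum, over confounders, of the weaker crude Yule coefficient raised to the power $D/(D-1)$, and by no higher power. For $D=2$ this is a quadratic score, as in (\ref{orc}). The result separates conditions that look alike when $k=1$.

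The closest mathematics concerns Boolean functions, where crude risk differences are called influences \citep{KKL88}. \citet{Tal96} bounded the covariance of increasing functions from below in terms of influences. \citet{BKS99} showed that a function with a small sum of squared influences is sensitive to noise, and \citet{KK13} quantified this with constants that depend on the prevalence. Polynomial thresholds are stable under noise \citep{Kane14}. When all prevalences are one half and the two risk functions coincide, these facts together give a qualitative form of our bound. A condition stated in odds ratios must hold uniformly in the prevalences. That requirement produces the exponent $D/(D-1)$ and calls for a different proof.

Section \ref{meth} gives definitions and Section \ref{res} states the theorems. Section \ref{app} works through an example, and Section \ref{dis} discusses limitations. All proofs are in the appendix.

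\section{Methods}
\label{meth}
All variables take the values $0$ and $1$ and are nonconstant. Write $\pi_i=P(W_i=1)$ and $v_i=\pi_i(1-\pi_i)$. The two risk functions are
\[
f(w)=P(X=1\mid W=w),\qquad g(w)=P(Y=1\mid W=w).
\]
The covariance due to confounding is $\Delta=\cov\{f(W),g(W)\}$, so that
\[
\cov(X,Y)=E\{\cov(X,Y\mid W)\}+\Delta .
\]
Suppose that $\cov(X,Y)>0$. Strong Simpson's Paradox means that $\cov(X,Y\mid W)$ is negative in every stratum. A Least-Squares Reversal means that $X$ has a negative coefficient when $Y$ is regressed on $X$ and indicators of all strata. That coefficient has the sign of $E\{\cov(X,Y\mid W)\}$. Thus the paradox implies a Least-Squares Reversal, which is equivalent to $\Delta>\cov(X,Y)$.

We write $OR$, $RR$ and $RD$ for crude odds ratios, risk ratios and risk differences, with the conditioning variable as the first subscript. The absolute values of Yule's coefficients of colligation are
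\[
y_i^X=\frac{|\sqrt{OR_{W_iX}}-1|}{\sqrt{OR_{W_iX}}+1},\qquad
y_i^Y=\frac{|\sqrt{OR_{W_iY}}-1|}{\sqrt{OR_{W_iY}}+1},
\]
with the value one for an infinite odds ratio. A small coefficient is close to $|\log OR|/4$. The weaker of the two associations of $W_i$ is measured by
\[
y_i=\min(y_i^X,y_i^Y)\qquad\text{or}\qquad d_i=\min(|RD_{W_iX}|,|RD_{W_iY}|).
\]

For a function $h$ of $w$, let $\partial_ih$ be its value with $w_i=1$ minus its value with $w_i=0$. We call $h$ \emph{monotone} if no $\partial_ih$ takes both signs, and \emph{increasing} if all $\partial_ih\ge0$. A monotone risk may rise with some confounders and fall with others.

A risk function has \emph{order $D$} if it equals $F\{V(w)\}$, where the link $F$ is nondecreasing and the index $V$ has the following property. For every $i$, either $\partial_iV$ or $-\partial_iV$ is a sum of nonnegative functions that each depend on at most $D-1$ of the other confounders. Such an index is monotone and is a polynomial of degree at most $D$. Any sum of increasing functions of at most $D$ confounders qualifies, and so does any index obtained from one by relabelling categories. For $D=2$ the definition covers every monotone index
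\[
V(w)=b_0+\sum_ib_iw_i+\sum_{i<j}b_{ij}w_iw_j,
\]
with interactions of either sign. Indeed, a nonnegative affine function on $\{0,1\}^k$ is its minimum plus nonnegative multiples of terms $w_j$ and $1-w_j$. The link may be logistic, probit or a step function, and it need not be known.

In an \emph{independent model of order $D$} the $W_i$ are independent, $f$ and $g$ are monotone, and at least one of $f$ and $g$ has order $D$. The other may have interactions of all orders. The association of $X$ with $Y$ may vary freely between strata.

A \emph{score} is a number computed for each $W_i$ from its two crude tables with $X$ and $Y$. We call a score \emph{reliable at order $D$} if for every $\epsilon>0$ there is a $\tau>0$ with the following property. In every independent model of order $D$, with any $k$, Strong Simpson's Paradox together with $\cov(X,Y)\ge\epsilon$ forces the scores to sum to at least $\tau$. If a score is not reliable, there is a size of association that no positive bound on the summed score can protect.

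\section{Results}
\label{res}
The main result bounds joint confounding by crude quantities.

\begin{theorem}\label{main}
For each $D\ge2$ there is a constant $C_D$, depending only on $D$, such that every independent model of order $D$ satisfies
\[
|\Delta|\le C_D\,T^{1/9},\qquad\text{where}\quad
T=\sum_{i=1}^k v_id_i\min\Big(1,\frac{d_i}{v_i^{D-1}}\Big)\le\sum_{i=1}^k y_i^{D/(D-1)} .
\]
In such a model Strong Simpson's Paradox, or a Least-Squares Reversal, implies
\[
\sum_{i=1}^k y_i^{D/(D-1)}>\{\cov(X,Y)/C_D\}^{9}.
\]
\end{theorem}

The role of $D=2$ can be read from the inequality $T\le\sum_id_i^2/v_i^{D-2}$. At order two the prevalences cancel, and $T\le\sum_iy_i^Xy_i^Y$. This is the left side of (\ref{orc}), in absolute value, summed over confounders. At higher orders the same sum still controls $\Delta$ if the prevalences are bounded away from zero and one. Without that knowledge the exponent has to change, and the next theorem shows that it must change exactly as in Theorem \ref{main}.

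\begin{theorem}\label{class}
\emph{(a)} Let $D\ge2$, and let $\phi\ge0$ be nondecreasing in both arguments. The score $\phi(y_i^X,y_i^Y)$ is reliable at order $D$ if and only if
\[
\inf_{0<y\le1}\ \frac{\phi(y,y)}{y^{D/(D-1)}}>0 .
\]
In particular, $y_i^Xy_i^Y$ is reliable at order two and not at order three.

\emph{(b)} None of the following scores is reliable at order two:
\[
|r(X,W_i)\,r(W_i,Y)|,\qquad |RD_{XW_i}RD_{W_iY}|,\qquad
\Big|\log\frac{RR_{XW_i}RR_{W_iY}}{RR_{XW_i}+RR_{W_iY}-1}\Big| .
\]
\end{theorem}

Table \ref{T1} summarizes the comparison. The theorems also give a threshold in the style of Cornfield. Suppose that $k$ confounders in an independent model of order $D$ reverse a covariance of at least $\epsilon$. Then one of them has both Yule coefficients above $c\,k^{-(D-1)/D}$, where $c>0$ depends only on $D$ and $\epsilon$. Proposition \ref{example} attains this power of $k$ for $\epsilon=0.04$.

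\begin{table}[h]
\centering
\caption{Reliability of summed scores in independent models.}
\label{T1}
\begin{tabular}{lccc}
\hline
Score&Order 2&Order 3&Order 4\\
\hline
Pearson correlation product&no&no&no\\
Risk difference product $RD_{XW_i}RD_{W_iY}$&no&no&no\\
Log risk ratio bounding factor&no&no&no\\
Odds ratio product $y_i^Xy_i^Y$&yes&no&no\\
$y_i^{3/2}$&yes&yes&no\\
$y_i^{4/3}$&yes&yes&yes\\
\hline
\end{tabular}
\end{table}

Restricting the link gives a linear bound with an explicit constant, and it allows dependent confounders. We call $W$ \emph{totally positive} if every pattern has positive probability and every odds ratio between two confounders, given all the others, is at least one. A link has \emph{slope ratio} $\kappa$ if its chords between values of $V$ have positive slopes that differ by a factor of at most $\kappa$. A linear risk model has $\kappa=1$. For a logistic model one may take the ratio of the largest to the smallest value of $p(1-p)$ on an interval containing all the risks.

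\begin{theorem}\label{lin}
Let $W$ be totally positive and let $g$ be increasing. Let $f=F(V)$, where $V$ is increasing and $F$ has slope ratio $\kappa$.

\emph{(a)} If $V$ has degree at most two, then
\[
\Delta\le\frac{\kappa}{2}\sum_iRD_{W_iX}RD_{W_iY}\le\frac{\kappa}{2}\sum_iy_i^Xy_i^Y .
\]
For $\kappa=1$ the constant $1/2$ cannot be lowered in either bound.

\emph{(b)} If $V$ has degree at most $D\ge2$ and its nonconstant terms have nonnegative coefficients, then
$\Delta\le\kappa\sum_i(y_i^X)^{1/(D-1)}\,y_i^Y$.
\end{theorem}

\section{Application}
\label{app}
\citet{KC18} illustrate their condition with a table on Zika virus infection $X$ and birth defects $Y$. As printed, it has $91$ births with a defect and $1784$ without among the exposed. The counts for the unexposed, $501$ and $16533$, are hypothetical. We treat the table as a population, which gives $P(X=1)=0.0992$, $P(Y=1)=0.0313$ and $\cov(X,Y)=0.00171$.

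Their analysis concerns one confounder, low folic acid intake. A critic could reply that it is one of several markers of deprivation, which tend to occur together and may reinforce each other. Suppose that there are $k$ such markers and that they satisfy the assumptions of Theorem \ref{lin}(a). For illustration, let each have a crude odds ratio of at most $1.2$ with infection and at most $1.4$ with birth defects.

For a positive association we have $RD_{W_iX}\le(OR_{W_iX}-1)P(X=1)$, and likewise for $Y$. Hence
\[
\Delta\le\frac{\kappa k}{2}\,(0.2\times0.0992)(0.4\times0.0314)<0.000125\,\kappa k ,
\]
and a reversal needs $\kappa k>13.6$. Under a linear model for infection risk this means at least fourteen markers. Under a logistic model with infection risks between $0.07$ and $0.15$ we have $\kappa<2$, so at least seven are needed. The calculation uses no prevalences, no interaction coefficients and no measure of how strongly the markers are associated with one another.

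\section{Discussion}
\label{dis}
Theorem \ref{class} gives a reason for the preference expressed by \citet{KC18}. In the example that proves part (b), the confounders work in pairs and each has a rare category. The quantities $r(X,W_i)$, $RD_{XW_i}$ and $RR_{XW_i}$ discount a confounder for this rarity. Its crude association has already been diluted by the rarity of its partner, and the two discounts together are too large. Quantities that condition on the confounder, such as $RD_{W_iX}$ and the odds ratio, carry only the second discount. Nothing here contradicts \citet{Ding16}, whose bound is valid when its parameters are taken for the whole vector $W$.

Some structure is unavoidable. If $f=g=\one\{W_1=W_2\}$ for two fair coins, then all crude odds ratios are one and $\Delta=1/4$, so monotonicity cannot be dropped. With independence and monotonicity alone, equation (\ref{mart}) below with nothing skipped gives $|\Delta|\le\sum_iv_id_i\le\sum_iy_i/4$. Theorem \ref{class} with large $D$ shows that no power above one would then do.

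Our bounds concern Simpson's paradox and Least-Squares Reversals. For the adjusted risk difference, put $\mu_x(w)=P(Y=1\mid X=x,W=w)$. The crude risk difference exceeds the adjusted one by
\[
\cov(f,\mu_1)/P(X=1)+\cov(f,\mu_0)/P(X=0).
\]
Theorem \ref{main} applies to each covariance when the confounders are independent, $f$ has order $D$ and both $\mu_x$ are monotone. The outcome associations are then those of $\mu_x$, which are no longer crude.

Theorem \ref{main} settles which scores can be summed, but it is not a numerical tool. We have not computed $C_D$, and the proof would give a very large value. Nor do we know the best outer exponent. It is at least $1/9$, and it is at most $(D-1)/D$. To see the latter, take $f=g=1/4+W_1\cdots W_k/2$ with fair coins, for which $\Delta$ and each $y_i$ are of order $2^{-k}$. We also do not know whether independence can be weakened to total positivity when the link is unrestricted.

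\section*{Appendix: Proofs}
The letter $C$ denotes constants that depend only on $D$ and may change from line to line. We set $0/0=0$, and $W_S$ denotes the confounders with indices in $S$. We use three published results. In the first two, $U$ is uniform on $\{0,1\}^n$ and $p$ is a real polynomial of degree at most $D$.

\begin{itemize}
\item Bonami's inequality states that $\|p(U)\|_4\le3^{D/2}\|p(U)\|_2$ \citep[Chapter 9]{OD14}.
\item Let $U^\eta$ be obtained by flipping each coordinate of $U$ independently with probability $\eta<1/2$. \citet{Kane14} proved that $\one\{p(U)>0\}$ and $\one\{p(U^\eta)>0\}$ differ with probability at most $\sqrt\eta\,\{\log(1/\eta)\}^{O(D\log D)}2^{O(D^2\log D)}$, uniformly in $n$. We need only the resulting bound $C\eta^{2/5}$, which holds for all $0<\eta\le1$.
\item If $W$ is totally positive, then increasing functions of $W$ have nonnegative covariance, also conditionally on any $W_S$. Their conditional expectations given $W_S$ are again increasing \citep{FKG71,KR80}.
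\end{itemize}

To prove Theorem \ref{main} we reveal the confounders in order of decreasing variance, and skip a confounder whenever its effects have become unusually large. The revealed confounders contribute little to $\Delta$ by construction. The work lies in showing that the skipped ones, although chosen adaptively, hardly affect a risk of order $D$.

\begin{lemma}\label{yule}
We have $|RD_{W_iX}|\le y_i^X$ and $|RD_{W_iY}|\le y_i^Y$.
\end{lemma}
\begin{proof}
For risks $p_0$ and $p_1$ put $\alpha=\sqrt{p_1(1-p_0)}$ and $\beta=\sqrt{p_0(1-p_1)}$. The risk difference is $\alpha^2-\beta^2$ and Yule's coefficient is $(\alpha-\beta)/(\alpha+\beta)$. By Cauchy--Schwarz, $\alpha+\beta\le1$.
\end{proof}

The next lemma says that a rare event carries a small share of a sum of low-order terms, even when the share is measured against a random total. The device of erasing coordinates at random is related to the mild restrictions of \citet{LWZ20}. Put $\psi(q,z)=q^2/(q^2+z)$ for $q,z\ge0$.

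\begin{lemma}\label{erase}
Let the $W_i$ be independent, and let $Q=\sum_Sh_S(W_S)$ with $h_S\ge0$ and $|S|\le D$. For each $B\subseteq\{1,\dots,k\}$ put $Q^B=\sum_{S\subseteq B}h_S$. Let $Z$ be a function of $W$, and for each $B$ let $Z^B$ be a function of $W_B$ with $0\le Z^B\le Z$. Let $G$ be an event determined by $W$ such that $P(G\mid W_S)\le\delta$ for every $S$ in the sum, where $\delta>0$. If $B$ is a uniformly random subset, independent of $W$, then
\[
E\{\one_G\,\psi(Q,Z)\}\le C\sqrt\delta\;E\,\psi(Q^B,Z^B).
\]
\end{lemma}
\begin{proof}
Fix $u>0$ and an integer $j$. Put $\theta=\sqrt{2\delta}$ and $c=2^{-D-3}$, and define
\[
\cE=G\cap\{\psi(Q,Z)>u\}\cap\{2^j\le Q<2^{j+1}\},\qquad L_B=\{P(\cE\mid W_B)>\theta\}.
\]
Fix a set $S$ in the sum. For $B\supseteq S$ let $B^*=S\cup B^c$. Since $B\cap B^*=S$, the events $L_B$ and $L_{B^*}$ are independent given $W_S$. By Markov's inequality each has conditional probability at most $P(\cE\mid W_S)/\theta$. As $P(\cE\mid W_S)\le\delta$, we get $P(L_B\cap L_{B^*}\mid W_S)\le P(\cE\mid W_S)/2$. Therefore
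\[
P(\cE\setminus L_B\mid W_S)+P(\cE\setminus L_{B^*}\mid W_S)\ge\tfrac12P(\cE\mid W_S).
\]
The map $B\mapsto B^*$ permutes the supersets of $S$, and a random $B$ contains $S$ with probability at least $2^{-D}$. We average over $B$, multiply by $h_S$, take expectations and sum over $S$. This gives
\[
E\{Q^B\one_{\cE\setminus L_B}\}\ge2^{-D-2}E(Q\one_\cE)\ge2c\,2^jP(\cE).
\]
On $\cE$ we have $Q^B<2^{j+1}$. Splitting the left side according to whether $Q^B\ge c2^j$ yields
\begin{equation}\label{keep}
P(\cE)\le\frac2c\,P\big((\cE\setminus L_B)\cap\{Q^B\ge c2^j\}\big).
\end{equation}
On the event on the right, $Q^B\ge cQ/2$ and $Z^B\le Z$, so $\psi(Q^B,Z^B)\ge(c^2/4)\psi(Q,Z)$. That event is therefore contained in
\[
\cE_B=\{\psi(Q^B,Z^B)>c^2u/4\}\cap\{c2^j\le Q^B<2^{j+1}\}.
\]
For fixed $B$, the event $\cE_B\setminus L_B$ is determined by $W_B$, and on it $P(\cE\mid W_B)\le\theta$. So (\ref{keep}) gives $P(\cE)\le(2\theta/c)P(\cE_B)$, with $B$ random. A positive number lies in $[c2^j,2^{j+1})$ for $D+4$ values of $j$. Summing over $j$ gives
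\[
P\big(G\cap\{\psi(Q,Z)>u\}\big)\le\frac{2\theta(D+4)}{c}\,P\{\psi(Q^B,Z^B)>c^2u/4\}.
\]
Integration over $u$ completes the proof.
\end{proof}

\begin{lemma}\label{cube}
Let $U$ be uniform on a cube whose coordinates are split into two sets $A$ and $K$. Let $p$ have degree at most $D$, and put $H=\one\{p(U)>0\}$. Write $Z_K=\sum_{i\in K}(\partial_ip)^2$ and $Z=\sum_{i\in A\cup K}(\partial_ip)^2$. Then
\[
\var H\le C\,E\var(H\mid U_K)+C\,E(Z_K/Z).
\]
\end{lemma}
\begin{proof}
We may assume that $p$ is not constant. Put $\lambda=EZ_K/EZ$. Bonami's inequality and the triangle inequality give $\|Z_K\|_2\le3^DEZ_K$ and $\|Z\|_2\le3^DEZ$. By Cauchy--Schwarz,
\[
(EZ_K)^2\le E(Z_K/Z)\,E(Z_KZ)\le9^DE(Z_K/Z)\,EZ_K\,EZ .
\]
Thus $\lambda\le9^DE(Z_K/Z)$, and it suffices to prove the lemma with $\lambda$ in place of $E(Z_K/Z)$. We may assume that $D\lambda\le1/2$, since otherwise the claim is trivial.

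Let $p_0=E(p\mid U_A)$. Expansion in the Walsh basis gives $E(p-p_0)^2\le EZ_K/4$ and $EZ/4\le D\var p$. Hence $E(p-p_0)^2\le D\lambda\var p$ and $\var p_0\ge\frac12\var p$. Rescale so that $\var p_0=1$. Then $E(p-p_0)^2\le2D\lambda$.

The next step is standard. For $q=p_0-Ep_0$, H\"older's and Bonami's inequalities give $E|q|\ge\|q\|_4^{-2}\ge3^{-D}$. Therefore
\[
3^{-D}/2\le E\max(q,0)\le3^{-D}/4+P(q>3^{-D}/4)^{1/2}.
\]
With $c=9^{-D}/16$ we obtain $P(q>c)\ge c$, and in the same way $P(q<-c)\ge c$.

Suppose that $Ep_0\ge0$, so that $P(p_0>c)\ge c$. Outside a set of values of $U_K$ of probability at most $4D\lambda/c^3$, we have $E\{(p-p_0)^2\mid U_K\}\le c^3/2$. For these values $P(|p-p_0|\ge c\mid U_K)\le c/2$, and so $P(H=1\mid U_K)\ge c/2$. This in turn gives $\var(H\mid U_K)\ge(c/2)P(H=0\mid U_K)$. Consequently
\[
\var H\le P(H=0)\le\frac2c\,E\var(H\mid U_K)+\frac{4D\lambda}{c^3}.
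\]
If $Ep_0<0$, the same argument bounds $P(H=1)$.
\end{proof}

We now describe the revealing scheme. Bounding a covariance along a decision tree is in the spirit of \citet{OSSS05}. Let the $W_i$ be independent and numbered so that $v_1\ge\dots\ge v_k$. Fix $0<\delta\le1$ and put $\eta=\delta^{5/14}$. Let $A$ contain each index independently with probability $\eta$, independently of $W$. At step $i=1,\dots,k$ we skip $W_i$ if $i\in A$ or if an event $G_i$ occurs, and otherwise we reveal it. Let $\cF_i$ record $A$ and the values revealed up to step $i$. We require that
\begin{equation}\label{rare}
G_i\in\cF_{i-1}\qquad\text{and}\qquad P(G_i\mid A)\le\delta\,v_i^{D-1}.
\end{equation}
Each atom of $\cF_i$ specifies $A$ and the values of the revealed confounders, and nothing else. Given $\cF_i$, the remaining confounders are therefore independent with their original laws.

\begin{proposition}\label{skip}
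Let $V$ be the index of a risk of order $D$, and let $H=\one\{V(W)>t\}$. Every scheme satisfying \emph{(\ref{rare})} has $E\var(H\mid\cF_k)\le C\delta^{1/7}$.
\end{proposition}
\begin{proof}
Let $K=\{i\notin A: G_i\text{ occurs}\}$, so that $A\cup K$ is the skipped set. Let $W'$ be a copy of $W$, independent of $W$ and $A$. Put
\[
Q_i=\one\{W_i\ne W_i'\}\,|\partial_iV(W)|,\qquad Z_R=\sum_{i\in R}Q_i^2 .
\]

\emph{Step 1.} We show that
\begin{equation}\label{share}
E(Z_K/Z_{A\cup K})\le C\sqrt\delta/\eta .
\end{equation}
Condition on $A$ and $W'$. By the definition of order $D$, each $Q_i$ is a sum of nonnegative functions of $W_S$, over sets $S$ with $i\in S$ and $|S|\le D$. The decomposition does not depend on $A$. The event $G_i$ depends only on $W_1,\dots,W_{i-1}$. At most $D-1$ of these belong to $S$, and each takes either of its values with probability at least $v_i$. Hence (\ref{rare}) gives $P(G_i\mid W_S)\le\delta$.

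Define $Q_j^B$ as in Lemma \ref{erase}, and let $Z_R^B=\sum_{j\in R}(Q_j^B)^2$. We apply that lemma with $Q=Q_i$ and $Z=Z_{A\setminus\{i\}}$, then remove the conditioning. This gives
\[
E\frac{Z_K}{Z_{A\cup K}}\le\sum_iE\big\{\one_{G_i}\psi(Q_i,Z_{A\setminus\{i\}})\big\}\le C\sqrt\delta\sum_iE\,\psi\big(Q_i^B,Z^B_{A\setminus\{i\}}\big).
\]
The $i$th variable in the last sum is independent of the event $i\in A$. That sum therefore equals $\eta^{-1}E\sum_{i\in A}(Q_i^B)^2/Z_A^B$, which is at most $1/\eta$. This proves (\ref{share}).

\emph{Step 2.} Let $W^{R}$ denote $W$ with the coordinates in $R$ replaced by those of $W'$. We pass to a uniform cube by symmetrization; compare \citet{BOW10}. Given all the unordered pairs $\{W_i,W_i'\}$, the coordinates with $W_i\ne W_i'$ are independent fair coins. The vector $W^A$ flips each of them independently with probability $\eta$. Kane's bound gives
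\begin{equation}\label{noise}
E\var(H\mid A,W_{A^c})=\tfrac12P\{H(W)\ne H(W^A)\}\le C\eta^{2/5}.
\end{equation}

\emph{Step 3.} Let $\cH$ record $\cF_k$ and the unordered pairs $\{W_i,W_i'\}$ for $i\in A\cup K$. Given $\cF_k$, the vectors $W$ and $W^{A\cup K}$ are independent and identically distributed. Given $\cH$, they are still identically distributed, so $H$ differs between them with probability at most $4\var(H\mid\cH)$. Thus
\[
E\var(H\mid\cF_k)=\tfrac12P\{H(W)\ne H(W^{A\cup K})\}\le2E\var(H\mid\cH).
\]
Given $\cH$, the sets $A$ and $K$ are fixed. The skipped coordinates with $W_i\ne W_i'$ are independent fair coins, and all other coordinates of $W$ are fixed. On this cube $V-t$ has degree at most $D$, and its sums of squared differences are $Z_K$ and $Z_{A\cup K}$. Lemma \ref{cube} gives
\[
E\var(H\mid\cH)\le C\,E\var(H\mid\cH,W_K)+C\,E(Z_K/Z_{A\cup K}).
\]
Since $\cH$ and $W_K$ determine $A$ and $W_{A^c}$, the first expectation on the right is bounded by (\ref{noise}). The second is bounded by (\ref{share}). Finally, $\eta^{2/5}=\sqrt\delta/\eta=\delta^{1/7}$.
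\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By symmetry we may assume that $f=F(V)$ has order $D$. Fix $0<\delta\le1$. We run the scheme with
\[
a_i=E(\partial_if\mid\cF_{i-1}),\qquad b_i=E(\partial_ig\mid\cF_{i-1}),\qquad m_i=\min(|a_i|,|b_i|),
\]
\[
G_i=\{m_i>\theta_i\},\qquad\theta_i=\min\{1,\;d_i/(\delta v_i^{D-1})\}.
\]
Independence and monotonicity give $E|\partial_if|=|RD_{W_iX}|$ and $E|\partial_ig|=|RD_{W_iY}|$. Hence $E(m_i\mid A)\le d_i$. If $\theta_i$ is zero or one, then $G_i$ has probability zero. Otherwise (\ref{rare}) follows from Markov's inequality.

Let $I_i$ indicate that $W_i$ is revealed. The martingale $E(f\mid\cF_i)$ starts at $Ef$ and has increments $I_i(W_i-\pi_i)a_i$. The same holds for $g$ with $b_i$. Therefore
\begin{equation}\label{mart}
\Delta=\sum_iv_iE(I_ia_ib_i)+E\cov(f,g\mid\cF_k),
\end{equation}
and $\sum_iv_iE\{I_i(a_i^2+b_i^2)\}\le\var f+\var g\le1$. We also have $|a_ib_i|\le m_i(a_i^2+b_i^2)^{1/2}$, and $m_i\le\theta_i$ when $I_i=1$. By Cauchy--Schwarz, the sum in (\ref{mart}) is at most
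\[
\Big\{\sum_iv_iE(I_im_i^2)\Big\}^{1/2}\le\Big(\sum_iv_i\theta_id_i\Big)^{1/2}\le(T/\delta)^{1/2}
\]
in absolute value.

For the last term of (\ref{mart}), write $f=\int_0^1H_s\,ds$ with $H_s=\one\{F(V)>s\}$. Since $V$ takes finitely many values, each $H_s$ has the form $\one\{V>t\}$. Since $0\le g\le1$, we have $|\cov(H_s,g\mid\cF_k)|\le\var(H_s\mid\cF_k)$. Proposition \ref{skip} now yields
\[
|\Delta|\le(T/\delta)^{1/2}+C\delta^{1/7}.
\]
If $0<T\le1$, take $\delta=T^{7/9}$. If $T=0$, let $\delta\to0$. If $T>1$, use $|\Delta|\le1/4$. In each case $|\Delta|\le C_DT^{1/9}$.

Finally, $\min(1,x)\le x^{1/(D-1)}$ for $x\ge0$. So $T\le\sum_id_i^{D/(D-1)}$, and $d_i\le y_i$ by Lemma \ref{yule}. The last assertion follows because either reversal implies $\Delta>\cov(X,Y)$.
\end{proof}

The extremal example is a version of the tribes function of \citet{BL90}, with tribes of fixed size and prevalences near one.

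\begin{proposition}\label{example}
Fix $D\ge2$. For all small $s>0$ there is an independent model of order $D$ that exhibits Strong Simpson's Paradox and has
\[
\cov(X,Y)\ge0.04,\qquad k\le2Ds^{-D},\qquad\pi_i=1-s,\qquad y_i^X=y_i^Y\le s^{D-1}.
\]
Both of its risk functions are increasing, with values in $[1/4,3/4]$.
\end{proposition}
\begin{proof}
Take $N=\lceil s^{-D}\rceil$ disjoint blocks of $D$ confounders. Let $V$ count the blocks in which at least one confounder is present. Then $\partial_iV$ indicates that the other $D-1$ members of the block are absent. Put $f=g=1/4+\one\{V=N\}/2$, which has order $D$. Choose $\cov(X,Y\mid W)=-1/100$ in every stratum. This is possible because each cell would have probability at least $1/16$ under conditional independence.

As $s\to0$, the probability $q=P(V=N)=(1-s^D)^N$ tends to $1/e$. So $\cov(X,Y)=q(1-q)/4-1/100$ tends to a limit above $0.048$. The crude risk differences of $W_i$ equal $s^{D-1}(1-s^D)^{N-1}/2$. The logit has slope at most $16/3$ on $[1/4,3/4]$, and Yule's coefficient is $\tanh(\frac14\log OR)\le\frac14\log OR$. Hence $y_i^X=y_i^Y\le\frac23s^{D-1}$.
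\end{proof}

\begin{proof}[Proof of Theorem \ref{class}]
(a) If the infimum is $c>0$, then $\phi(y_i^X,y_i^Y)\ge\phi(y_i,y_i)\ge c\,y_i^{D/(D-1)}$, and Theorem \ref{main} shows that the score is reliable. If the infimum is zero, then monotonicity of $\phi$ shows that the ratio tends to zero along some sequence $y\to0$. Apply Proposition \ref{example} with $s^{D-1}=y$. The summed score is at most $2D\phi(y,y)/y^{D/(D-1)}$, which tends to zero.

(b) Take $D=2$ in Proposition \ref{example}. Then $RD_{W_iX}=RD_{W_iY}=O(s)$ and $v_i\le s$, while $\var X=\var Y\ge3/16$. The first two scores both equal $v_iRD_{W_iX}^2/\var X=O(s^3)$. For the third, put $a=RR_{XW_i}$ and $b=RR_{W_iY}$. We have $RD_{XW_i}=O(s^2)$ and $P(W_i=1\mid X=0)\to1$, so $0\le a-1=O(s^2)$. Also $0\le b-1=O(s)$. Thus
\[
\frac{ab}{a+b-1}=1+\frac{(a-1)(b-1)}{a+b-1}=1+O(s^3).
\]
Since $k=O(s^{-2})$, all three summed scores are $O(s)$.
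\end{proof}

\begin{proof}[Proof of Theorem \ref{lin}]
For a function $h$ of $W$ write $R_i(h)=E(h\mid W_i=1)-E(h\mid W_i=0)=\cov(h,W_i)/v_i$. This is nonnegative when $h$ is increasing. Also $R_i(f)=RD_{W_iX}$ and $R_i(g)=RD_{W_iY}$. Rescale $V$ so that the chords of $F$ have slopes in $[1,\kappa]$. Then $\kappa V-f$ and $f-V$ are increasing. As in the comparison argument of \citet{Newman80}, it follows that
\begin{equation}\label{comp}
\Delta\le\kappa\cov(V,g),\qquad R_i(V)\le R_i(f).
\end{equation}

(a) Up to a constant, an increasing quadratic is a nonnegative combination of the functions $W_i$, $\min(W_i,W_j)$ and $\max(W_i,W_j)$. To see this, rewrite each negative interaction using $-W_iW_j=\max(W_i,W_j)-W_i-W_j$. The remaining coefficient of $W_i$ is the minimum of the $i$th difference, which is nonnegative.

We claim that increasing functions $h$ and $h'$ of one pair $(W_i,W_j)$ satisfy
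\begin{equation}\label{pair}
\cov(h,h')\le\tfrac12\{R_i(h)R_i(h')+R_j(h)R_j(h')\}.
\end{equation}
By bilinearity it suffices to check the four basic functions. If $h=W_i$, then $R_i(h)=1$ and $\cov(h,h')=v_iR_i(h')\le R_i(h')/4$. The case of $W_j$ is the same. Now let $p_{11}$ and $p_{00}$ be the probabilities that both confounders are present and that both are absent. If $h$ and $h'$ are both the minimum, the right side of (\ref{pair}) is
\[
\tfrac12p_{11}^2(\pi_i^{-2}+\pi_j^{-2})\ge p_{11}^2/(\pi_i\pi_j)\ge p_{11}\ge\var h .
\]
Two maxima are handled symmetrically. For a minimum and a maximum, the covariance is $p_{11}p_{00}$, while $R_i(h)R_i(h')=p_{11}p_{00}/v_i\ge4p_{11}p_{00}$. This proves (\ref{pair}).

Apply (\ref{pair}) to each term $h$ of $V$, with $h'=E(g\mid W_i,W_j)$. (A term in one confounder needs only the first case.) Since $R_l(h)\ge0$ for every $l$, summing gives $\cov(V,g)\le\frac12\sum_iR_i(V)R_i(g)$. The stated bounds follow from (\ref{comp}) and Lemma \ref{yule}. For sharpness take two independent confounders of prevalence $s\to0$, and $f=g=1/2+W_1W_2/4$. Then $\Delta\sim s^2/16$, and every crude risk difference and Yule coefficient is asymptotic to $s/4$.

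(b) Write $V=b_0+\sum_Sb_SM_S$ with $M_S=\prod_{i\in S}W_i$, the sum being over nonempty sets. Then $\sum_Sb_S\le f(1,\dots,1)-f(0,\dots,0)\le1$. Fix $S$ and list its members by decreasing prevalence. Let $S_i$ be the set of members listed before $i$. Revealing them in this order gives
\[
\cov(M_S,g)=\sum_{i\in S}E\{\rho_i\cov(W_i,g\mid W_{S_i})\},\qquad
\rho_i=M_{S_i}\,\frac{EM_S}{EM_{S_i\cup\{i\}}}.
\]
Total positivity gives $EM_{S_i\cup\{i\}}\ge\pi_i^D$. Since $R_i(M_S)=EM_S/\pi_i$, we obtain $\rho_i\le\min\{1,R_i(M_S)/\pi_i^{D-1}\}$. Total positivity also shows that $\cov(W_i,g\mid W_{S_i})$ is nonnegative, with mean at most $\cov(W_i,g)\le\pi_iR_i(g)$. Summing with the weights $b_S$ yields
\[
\cov(V,g)\le\sum_i\pi_iR_i(g)\min\{1,R_i(V)/\pi_i^{D-1}\}\le\sum_iR_i(g)\,R_i(V)^{1/(D-1)} .
\]
Again (\ref{comp}) and Lemma \ref{yule} finish the proof.
\end{proof}

\end{document}
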